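\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\title{Loop-Free Routing Can Require Exponential Backlog\\ in Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backpressure routing lets packets travel in loops, and several policies have been designed to remove the loops in order to reduce delay at no cost in throughput. We show that this goal can be unattainable when the topology changes over time. We consider online policies that neither copy nor code packets, in networks where $n$ relays connect a source to a destination in every time slot. We construct a Markov topology in which, at any fixed load in $(0,1)$, backpressure has average backlog $O(n^2)$, while every policy that drops no packet and lets no packet visit a node twice has average backlog $\Omega(2^n/n)$. This bound is tight up to a factor $O(n^2)$.

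We then allow packets to be dropped. With backlog $B$, where $3\le B\le 2^n$, the best worst-case rate at which a saturated source can deliver packets over loop-free routes is $2^{-\widetilde\Theta(n/(\sqrt n+\log B))}$, although rate one is achievable with loops. Finally, we bound the amount of looping that is needed. With backlog $n^{O(\log n)}$, constant throughput can require $\Omega(\log n/\log\log n)$ visits to a single node, and full throughput is possible with $O(\log^2 n)$ visits per node for all but a $1/n$ fraction of the packets. The policies behind our upper bounds know a current source--destination path in each slot, and the topology is assumed not to react to their decisions.
\end{abstract}

\section{Introduction}

A routing policy for a mobile network should carry as much traffic as the network allows, and should do so with short queues. Backpressure \cite{tassiulas} meets the first requirement under very general conditions. Its delay is often large, and part of the blame is usually placed on packets that return to nodes they have already left. Such loops look like pure waste, since deleting a cycle from a flow frees capacity and preserves the value of the flow. In this paper we show that loops can be essential when the topology changes, and we determine the worst-case cost of forbidding them.

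Our starting point is the loop-free backpressure (LFBP) algorithm of Rai, Li, Paschos and Modiano \cite{rai}. It runs backpressure on a directed acyclic graph (DAG) and repairs the DAG by reversing the links that enter overloaded nodes. For one commodity in a fixed network, they prove that it reaches a DAG that supports any feasible demand. Their motivation is the mobile setting, for which they give an extension and report lower delay in simulations. This leaves a basic question open. Is there any policy, even a centralized one, that avoids loops and keeps up with backpressure in every time-varying network?

The answer is no. In our example the nodes stand in a row, and their order is governed by a binary counter that occasionally skips ahead. The source and the destination are connected at all times. Yet any packet that tries to cross the row runs the risk that the nodes it has visited close in on both sides of it, and stay there for an exponentially long time.

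Prior work reduces looping in several ways. Backpressure is combined with hop-count constraints in \cite{ying} and with learned link rates in \cite{xiong}. The policy of \cite{sinha} is throughput optimal and assigns each packet a loop-free route at its source. Link-reversal algorithms \cite{gafni,tora} maintain a DAG that leads to the destination, and their convergence is analyzed in \cite{busch}. A guarantee of stability does not reveal the effect studied here, because loop-free routing loses no throughput when the backlog is unrestricted. Moreover, acyclic forwarding tables at each instant do not prevent a packet from looping while the tables change. Backpressure itself forwards along a DAG in every slot. We therefore measure loops on the routes that packets actually take.

Routing under arbitrary topology changes has been studied through the Slide protocol \cite{slide} and related balancing algorithms \cite{awerbuchleighton,awerbuch}, which keep queues bounded and allow packets to loop. Source routing over adversarial channels is considered in \cite{andrews}. We know of no earlier superpolynomial separation between unrestricted routing and the class of all adaptive loop-free policies.

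We prove the following for online policies that do not copy or code packets, in networks with $n$ relays that contain a source--destination path in every slot.
\begin{itemize}
\itemsep0em
\item Loop-free routing without drops can require average backlog $\Omega(2^n/n)$ at any fixed load below capacity, in a network where backpressure needs $O(n^2)$. Backlog $O(n2^n)$ always suffices (Theorems~\ref{thm:delay} and~\ref{thm:bins}).
\item If drops are allowed and the backlog is at most $B\in[3,2^n]$, the worst-case loop-free throughput of a saturated source is exponentially small in $n/(\sqrt n+\log B)$. Our two bounds agree up to a factor $O(\log^2 n)$ in the exponent (Theorems~\ref{thm:rate} and~\ref{thm:walk}).
\item If $r$ visits per node are allowed, constant throughput can still require backlog $2^{\Omega(n^{1/(3r)})}$ for each fixed $r$. On the other hand, polylogarithmically many visits suffice for almost all packets with quasi-polynomial backlog, and $n^{\epsilon}$ visits suffice with polynomial backlog, for any fixed $\epsilon>0$ (Theorems~\ref{thm:visits} and~\ref{thm:reservoir}).
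\end{itemize}
The lower bounds use Markov topologies with strongly correlated links, and hold for centralized policies that know the statistics. The upper bounds hold for every topology sequence that does not react to the policy. They need a current path in each slot, but no statistics.

\section{System Model and Definitions}

\subsection{Network model}

The node set $V$ consists of a source $s$, a destination $d$ and $n\ge2$ relays. We write $N=n+2$, and $\log$ is to base two. In slot $t=0,1,\dots$ the topology is an undirected graph $G_t$ on $V$ with unit-capacity links. We assume throughout that every $G_t$ contains a simple path from $s$ to $d$, and we let $P_t$ be one such path, chosen by a fixed rule.

The network starts empty. At the beginning of slot $t$ the graph $G_t$ is revealed, and one packet arrives at $s$ with probability $\lambda\in(0,1]$, independently of everything else. The source is \emph{saturated} if $\lambda=1$. The policy then sends at most one packet over each link, and each packet makes at most one hop. A packet leaves when it reaches $d$ or is dropped. Packets cannot be copied or coded.

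Policies are \emph{online}: they may be centralized and randomized, and may use the whole past and the law of the topology, but they do not see the future. The topology is independent of the arrivals and of the random choices of the policy. Our lower bounds use topologies of the following kind.

\begin{definition}
A \emph{Markov line} is a topology in which $G_t$ is a path from $s$ to $d$ through all the relays, in an order determined by the current state of a stationary finite Markov chain. The policy may observe this state. We draw $s$ on the left and $d$ on the right.
\end{definition}

\subsection{Backlog, loops and throughput}

Let $Q_v(t)$ be the number of packets at node $v$ just after the arrival in slot $t$, and let $Q(t)=\sum_vQ_v(t)$. The \emph{average backlog} is
\[
\bar Q=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\,Q(t).
\]
The \emph{delay} of a packet is the number of slots in which it is counted in $Q(t)$. A packet \emph{visits} $s$ when it arrives, and visits a node each time it is transmitted to that node. Waiting is not a new visit. A policy is \emph{loop-free} if no packet visits a node twice, and \emph{lossless} if it drops no packet.

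\begin{definition}
Let $Y_r(T)$ count the packets that are delivered in the first $T$ slots and visit no node more than $r$ times. The \emph{$r$-visit throughput} of a policy is $\rho_r=\liminf_{T\to\infty}\E\,Y_r(T)/T$. We call $\rho_1$ the \emph{loop-free throughput}.
\end{definition}

This quantity is defined for every policy, including those that let some packets loop. The next lemma reduces its analysis to the fate of one packet.

\begin{lemma}\label{lem:little}
Suppose that each arriving packet has probability at most $\pi$ of being delivered with delay at most $D$ and at most $r$ visits to every node. Then $\rho_r\le\pi+\bar Q/D$.
\end{lemma}
\begin{proof}
In expectation, at most $\pi T$ of the packets counted by $Y_r(T)$ have delay at most $D$. Each of the others contributes more than $D$ to $\sum_{t<T}Q(t)$.
\end{proof}

\subsection{Routing when loops are allowed}

Without a restriction on loops, these networks are easy to operate. In the \emph{pipeline} policy, every node of $P_t$ that holds a packet sends it to its successor on $P_t$. No relay ever holds two packets, so $Q(t)\le n+1$ even when $\lambda=1$.

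Backpressure does almost as well using only local information. On each link with unequal queues, it offers one transmission from the longer queue to the shorter one. A node with fewer packets than offers uses as many of the offers as it can. The usual drift argument \cite{tassiulas} gives the following bound.

\begin{lemma}\label{lem:bp}
In any Markov line with $\lambda<1$, backpressure has $\bar Q\le2(n+1)^2/(1-\lambda)$.
\end{lemma}
\begin{proof}
Let $o_v$ and $i_v$ count the offers out of and into $v\ne d$, where $i_s$ includes the next arrival. Then $o_v+i_v\le2$ and $Q_v(t+1)\le(Q_v(t)-o_v)^++i_v$. Squaring and summing, the conditional expected increase of $\sum_vQ_v^2$ is at most
\[
4(n+1)+2\lambda Q_s-2\sum_{\{u,v\}\in G_t}|Q_u-Q_v|\;\le\;4(n+1)-2(1-\lambda)\max_vQ_v ,
\]
because $G_t$ is connected and $Q_d=0$. Summing over time bounds the average of $\E\max_vQ_v$ by $2(n+1)/(1-\lambda)$.
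\end{proof}

A policy that knew the future could erase the loops from the routes of the pipeline and let the packets wait instead, with no change in backlog. Thus the cost of avoiding loops comes entirely from uncertainty about the topology.

\section{Networks That Force Loops}

\subsection{The counter}

A \emph{counter} with parameters $L\ge1$, $\theta\in(0,1)$ and $p\in(0,1]$ has bits $x_1,\dots,x_L$ and relays $0,1,\dots,L$. These relays stand between two fixed nodes of the line. From left to right we place the relays $i$ with $x_i=0$ in decreasing order, then relay $0$, and then the relays $i$ with $x_i=1$ in increasing order. Table~\ref{tab:counter} shows an example.

Between any two slots the counter \emph{ticks} with probability $p$, and a tick sends a carry to bit $1$. Suppose that the carry reaches bit $i$. If $x_i=0$, then with probability $\theta$ we set $x_i=1$ and the carry stops. In all other cases we set $x_i=0$ and the carry moves on. If it moves on from bit $L$, the counter \emph{overflows}. All coins are independent.

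\begin{table}[ht]
\centering
\begin{tabular}{cc@{\qquad\qquad}cc}
$x_3x_2x_1$ & line & $x_3x_2x_1$ & line\\ \hline
000 & $s\;3\;2\;1\;0\;d$ & 100 & $s\;2\;1\;0\;3\;d$\\
001 & $s\;3\;2\;0\;1\;d$ & 101 & $s\;2\;0\;1\;3\;d$\\
010 & $s\;3\;1\;0\;2\;d$ & 110 & $s\;1\;0\;2\;3\;d$\\
011 & $s\;3\;0\;1\;2\;d$ & 111 & $s\;0\;1\;2\;3\;d$
\end{tabular}
\caption{A counter with $L=3$. A packet that has travelled from $s$ to relay $0$ in state 000 has no unvisited neighbor in any other state.}
\label{tab:counter}
\end{table}

Counting in binary is a standard way to build long skew systems of set pairs, in the sense of \cite{frankl}. Random skips in the traversal of a tree also appear in lower bounds for swap regret \cite{peng}. Here the skips prevent a packet from riding safely on a relay that is about to change sides.

\begin{lemma}\label{lem:stationary}
The law under which the bits are independent with $\Pr(x_i=1)=\theta/(1+\theta)$ is stationary. Under this law, an overflow occurs between two given consecutive slots with probability $p(1+\theta)^{-L}$.
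\end{lemma}
\begin{proof}
Condition on whether there is a tick, and on the bits below $i$ together with their coins. This determines the new values of those bits, and whether the carry reaches bit $i$. If it does, then $x_i$ becomes $1$ with probability $\theta\Pr(x_i=0)=\theta/(1+\theta)$. If it does not, $x_i$ is unchanged. In both cases the new $x_i$ has the stated law, which proves stationarity. The same calculation shows that a carry moves on from each bit it reaches with conditional probability $1/(1+\theta)$.
\end{proof}

All counters are started in this law. Now fix a packet. Its \emph{test} at a counter takes place the first time that, between two slots, one of the following happens:
\begin{enumerate}
\itemsep0em
\item The packet is at a relay $i\ge1$ and a carry reaches bit $i$. It \emph{passes} if the carry stops there.
\item The packet is at relay $0$. It \emph{passes} if there is no tick before the next slot.
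\end{enumerate}
Reveal the tick first and then the coins from bit $1$ upward. The outcome of the test depends on a coin that has not yet been revealed when the test begins. Hence, under any policy,
\begin{equation}\label{eq:test}
\Pr(\text{pass}\mid\text{history up to the test})\le\max\{\theta,1-p\}.
\end{equation}
The following lemma is the key property of the counter.

\begin{lemma}\label{lem:trap}
Suppose that a packet travels from the left of a counter to its right without visiting any node twice, and that the counter does not overflow in the meantime. Then the packet takes its test and passes it.
\end{lemma}
\begin{proof}
Let $Z(i)$ consist of the fixed node on the left of the counter and all relays $j>i$ with $x_j=0$. We claim that, from its entry until its test, the packet is at a relay $i$ with $i=0$ or $x_i=0$, and has visited all of $Z(i)$. This holds on entry. A carry that does not reach bit $i$ changes neither $x_i$ nor $Z(i)$. The left neighbor of relay $i$ lies in $Z(i)$, so from $i\ge1$ the packet can only move right. It then reaches a relay $i'$ of the same kind, with $Z(i')=Z(i)\cup\{i\}$. At relay $0$ it is tested before it can move again. This proves the claim, and shows that the test takes place.

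Suppose that the packet fails the test at relay $i$. As there is no overflow, the carry stops at some $j>i$, and relay $j$ belonged to $Z(i)$. The packet is now \emph{trapped under $j$}, by which we mean that $x_j=1$, the packet is at a relay smaller than $j$, and it has visited $j$ and all of $Z(j)$.

The relays smaller than $j$ form an interval of the line. The right neighbor of this interval is $j$, and its left neighbor is in $Z(j)$. So a trapped packet cannot leave the interval. A later carry cannot stop at $j$, because $x_j=1$. If it stops below $j$, the packet stays trapped under $j$. If it stops at $j'>j$, then $j'$ belonged to $Z(j)$, and the packet is trapped under $j'$. Thus the packet stays inside the counter until an overflow, which is a contradiction.
\end{proof}

\subsection{Delay of loop-free policies}

\begin{theorem}\label{thm:delay}
Let $0<p\le1/n$. There is a Markov line on $n$ relays, whose topology changes with probability at most $p$ per slot, with the following property. Under every lossless loop-free policy, each packet has expected delay at least $p\,2^{n-3}$, and
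\[
\bar Q\ge\lambda\,p\,2^{n-3}.
\]
\end{theorem}
\begin{proof}
Place one counter with $L=n-1$ and $\theta=1-p$ between $s$ and $d$. Then
\[
(1+\theta)^L=2^{n-1}(1-p/2)^{n-1}\ge2^{n-2}.
\]
By Lemma~\ref{lem:trap}, a packet with delay at most $D$ either passes its test or sees an overflow within $D$ slots of its arrival. By \eqref{eq:test} and Lemma~\ref{lem:stationary},
\[
\Pr(\text{delay}>D)\ge p\,(1-D\,2^{2-n}).
\]
Summing over $0\le D<2^{n-2}$ gives $\E\min\{\text{delay},2^{n-2}\}\ge p\,2^{n-3}$. Every packet that arrives before slot $T-2^{n-2}$ contributes at least this truncated delay to $\sum_{t<T}Q(t)$. The bound on $\bar Q$ follows.
\end{proof}

With $p=1/n$ and a fixed $\lambda\in(0,1)$, every lossless loop-free policy has backlog $\Omega(2^n/n)$, while backpressure has backlog $O(n^2)$ by Lemma~\ref{lem:bp}. The gap remains exponential when both the load and the rate of topology changes are as small as any fixed inverse power of $n$.

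\subsection{Policies that drop packets}

The proof of Theorem~\ref{thm:delay} traps only a small fraction of the packets. One might hope to drop these packets, or to let only them loop. We now show that a faster-changing network rules this out. For $3\le B\le2^n$ define
\begin{equation}\label{eq:k}
k=k(n,B)=\frac{n}{\sqrt n+\log B},\qquad\text{so that }\ \tfrac12\le k\le\sqrt n .
\end{equation}

\begin{theorem}\label{thm:rate}
There is an absolute constant $c>0$ such that, for $3\le B\le2^n$, there is a Markov line on $n$ relays in which every policy with $\bar Q\le B$ has $\rho_1\le3\cdot2^{-ck}$.
\end{theorem}
\begin{proof}
Let $D=\lceil B2^k\rceil$, $L=\lceil\log_{3/2}(4D)\rceil$ and $M=\lfloor n/(L+2)\rfloor$. Place $M$ independent counters in series, each with $L$ bits, $\theta=1/2$ and $p=1$, and each followed by one fixed relay. Any remaining relays have fixed positions next to $d$.

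Fix a packet. Let $O_m$ be the event that counter $m$ overflows within $D$ slots of its arrival, and let $S_m$ be the event that it passes its test at counter $m$. The events $O_m$ are independent, and each has probability at most $D(2/3)^L\le1/4$. By Lemma~\ref{lem:trap}, a loop-free delivery with delay at most $D$ requires $O_m$ or $S_m$ for every $m$.

For $J\subseteq\{1,\dots,M\}$, condition on the entire trajectories of the counters in $J$. The tests at the other counters take place at distinct times, and \eqref{eq:test} still holds for each of them. Therefore
\[
\Pr\Big(\bigcap_{m\in J}O_m\cap\bigcap_{m\notin J}S_m\Big)\le4^{-|J|}\,2^{-(M-|J|)}.
\]
The sum over $J$ is $(3/4)^M$, and Lemma~\ref{lem:little} gives $\rho_1\le(3/4)^M+2^{-k}$. Finally, $L+2=O(k+\log B)=O(n/k)$ by \eqref{eq:k}. Hence $M\ge c'k-1$ for an absolute constant $c'>0$, and the theorem follows.
\end{proof}

In particular, constant loop-free throughput can require backlog $2^{\Omega(n)}$, and polynomial backlog can limit it to $2^{-\Omega(\sqrt n)}$. The theorem applies to every policy, and so to LFBP with any thresholds. It does not say that LFBP is unstable, because a link reversal can send a packet back to a node it has visited. It says that in this network, for $B=2^{o(n)}$, a policy can have constant throughput and backlog at most $B$ only if almost every packet it delivers has looped.

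\subsection{Several visits per node}

Allowing a bounded number of returns to each node does not restore polynomial backlog.

\begin{theorem}\label{thm:visits}
For every integer $r\ge1$ there is a Markov line on $n$ relays in which every policy satisfies
\[
\rho_r\le(4n+\bar Q)\,2^{-L/2},\qquad\text{where }L=\big\lfloor\tfrac12\,n^{1/(3r)}\big\rfloor .
\]
\end{theorem}
\begin{proof}
The construction replaces the relays of a counter by smaller networks of the same kind, and each level of this recursion forces one more visit. The full proof is in Appendix~\ref{app:visits}.
\end{proof}

Thus, if $\log\bar Q$ is bounded by a fixed power of $\log n$, a constant value of $\rho_r$ can be guaranteed only when $r=\Omega(\log n/\log\log n)$.

\section{Routing Algorithms}

This section gives an algorithm to accompany each lower bound. The algorithms use the path $P_t$ in slot $t$. Since the topology is independent of the policy, we fix an arbitrary sequence $G_0,G_1,\dots$ in the proofs.

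\subsection{Lossless loop-free routing}

The base $2$ in Theorem~\ref{thm:delay} is optimal. It is enough to run the pipeline with a separate bin for each set of visited relays.

\begin{theorem}\label{thm:bins}
There is a deterministic lossless loop-free policy with $Q(t)\le n2^{n-1}+1$ for all $t$, all topology sequences and all $\lambda\le1$.
\end{theorem}
\begin{proof}
Each relay $v$ keeps a bin $(v,S)$ for every set $S$ of other relays. If $P_t=(s,v_1,\dots,v_m,d)$, list the bins $(v_j,\{v_1,\dots,v_{j-1}\})$ for $j=1,\dots,m$, with $s$ in front and $d$ at the end. Simultaneously move the content of each entry of this list, if any, to the next entry. By induction, each bin holds at most one packet, and a packet in bin $(v,S)$ has visited exactly $s$, $v$ and the relays of $S$, once each. There are $n2^{n-1}$ bins.
\end{proof}

\subsection{Loop-free routing with limited backlog}

To match Theorem~\ref{thm:rate}, the source must guess a simple route whose links will appear in the right order. Algorithm~\ref{alg:walk} draws this route as a loop-erased random walk \cite{lawler}, with transition probabilities learned from the recent paths $P_t$. The meaning of ``recent'' is chosen at random among many time scales, an idea that we take from work on predicting arbitrary sequences \cite{drucker,qiao}.

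\begin{algorithm}[ht]
\caption{Loop-erased routing with backlog $B$}
\label{alg:walk}
\begin{algorithmic}[1]
\State Set $K=128N^5$ and $L=\lceil k+\log B/\log K\rceil$, with $k$ as in \eqref{eq:k}.
\State Draw $j$ uniformly from $\{0,\dots,L-1\}$. Set $w=K^j$ and $b=\min\{\lfloor B/3\rfloor,\lceil w/(8N^2)\rceil\}$.
\State Divide time into \emph{frames}, each made of $K$ \emph{cells} of $w$ slots.
\For{each frame}
\State Keep the first $b$ arrivals as the batch of the next frame, and drop the other arrivals.
\State Let $c_i(u,v)$ count the slots of cell $i\in\{1,\dots,K\}$ in which $P_t$ steps from $u$ to $v$.
\State Set $c_0(u,v)=64N^2w$ for all $u\ne d$ and $v\in V$.
\State Let $q_a$ be the transition matrix with $q_a(u,\cdot)$ proportional to $\sum_{i=0}^{a-1}c_i(u,\cdot)$.
\State Draw $a$ uniformly from $\{1,\dots,K\}$ and wait for the start of cell $a$.
\State Sample a walk from $s$ under $q_a$ until it reaches $d$, and erase its loops in the order formed.
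\State Forward the batch along this path, using each link whenever it is present.
\State At the end of the frame, drop what remains of the batch.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:walk}
Let $\lambda=1$ and $3\le B\le2^n$. For every topology sequence, Algorithm~\ref{alg:walk} is loop-free, keeps $Q(t)\le B$, and has
\[
\rho_1\ge2^{-Ck\log^2n},
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
The chance of a good guess is controlled by the growth in the entropy of the paths from one time scale to the next, and this growth telescopes over the scales. The full proof is in Appendix~\ref{app:walk}.
\end{proof}

Theorems~\ref{thm:rate} and~\ref{thm:walk} together show that the worst-case loop-free throughput is $2^{-\widetilde\Theta(k)}$, where the tilde hides powers of $\log n$. For polynomial backlog it is $2^{-\widetilde\Theta(\sqrt n)}$.

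\subsection{Routing with few visits per node}

We now show that a modest amount of looping removes the exponential cost. A packet will remember only a few nodes of its route, arranged as in Savitch's recursion for reachability \cite{savitch}. It will also wait for a random time at each of these nodes, so that the topology cannot follow it.

Fix an integer $1\le h\le\lceil\log(n+1)\rceil$ and let $R=\lceil(n+1)^{1/h}\rceil$. Then $2\le R\le N$ and $n+1\le R^h\le2^h(n+1)\le2N^2$. Write $P_t$ as $v_0,v_1,\dots,v_{R^h}$, repeating $d$ at the end as needed, so that hop $x$ goes from $v_{x-1}$ to $v_x$. A \emph{segment} of height $i\in\{0,\dots,h\}$ is a set of hop indices $\{x+1,\dots,x+R^i\}$, where $0\le x<R^h$ is a multiple of $R^i$. Its \emph{start} in slot $t$ is the node $v_x$. Under inclusion, the segments form an $R$-ary tree.

The \emph{label} of a segment in slot $t$ consists of the segment, its start, and the starts of all its ancestors. We say that this label \emph{occurs} in slot $t$. The possible labels also form a tree, in which each label has at most $RN\le N^2$ children. Whenever a label occurs, so do its ancestors.

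Each label of height $i$ has a \emph{reservoir} of exactly $W_i=(4N^4)^i$ tokens, kept at its start. A token is either a packet or a placeholder, and initially all tokens are placeholders.

\begin{algorithm}[ht]
\caption{Reservoir routing (slot $t$)}
\label{alg:reservoir}
\begin{algorithmic}[1]
\State List the labels that occur in slot $t$ in preorder, with children ordered by hop index.
\State Draw one token uniformly at random from each listed reservoir.
\State Put each drawn token into the next reservoir of the list. Send the last one to $d$.
\State Put the new arrival, or a placeholder if there is none, into the first reservoir.
\end{algorithmic}
\end{algorithm}

In this list, a segment of positive height is followed by its first child, which has the same start. The leaf for hop $x<R^h$ is followed by a segment that starts at $v_x$. Thus exactly one token crosses each link of $P_t$, and the algorithm is feasible. A packet is delivered when its token first reaches $d$, and the token then becomes a placeholder.

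Let $S_i$ be the largest total size of the reservoirs strictly below a label of height $i$. Then $S_0=0$ and $S_i\le N^2(W_{i-1}+S_{i-1})$, so by induction
\begin{equation}\label{eq:stock}
S_i\le W_i/(2N^2).
\end{equation}
A token is drawn with probability $1/W_i$ whenever its label occurs, so its motion is a time-inhomogeneous Markov chain. It passes through one reservoir for each segment, in preorder. After leaving a label $\alpha$, it stays among the descendants of $\alpha$ until it has made all the hops of the segment of $\alpha$.

\begin{lemma}\label{lem:two}
Fix a relay $u$. A token that is in the reservoir of $\alpha$ at the start of any given slot makes, in expectation, at most two visits to $u$ during the hops of the segment of $\alpha$.
\end{lemma}
\begin{proof}
Let $\alpha$ have height $i$, and let $t_1<t_2<\cdots$ be the finitely or infinitely many slots, from the given one onward, in which $\alpha$ occurs. Let $y_m$ be the expected number of visits in question for the token drawn from $\alpha$ in slot $t_m$. By the Markov property, it does not depend on which token is drawn.

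Consider the tokens drawn in slots $t_1,\dots,t_m$. Up to slot $t_m$, they make hops of this segment only in those $m$ slots. In each slot at most one token is sent to $u$, because $P_t$ is simple. After slot $t_m$, at most $S_i$ of these tokens have not finished the segment, and each has at most $R^h\le2N^2$ hops left. By \eqref{eq:stock},
\[
\sum_{l=1}^m(y_l-1)\le W_i\qquad\text{for every }m .
\]
Our token is drawn in slot $t_m$ with probability $g_m=W_i^{-1}(1-W_i^{-1})^{m-1}$. These numbers are nonincreasing, so summation by parts gives $\sum_mg_m(y_m-1)\le g_1W_i=1$. Since $\sum_mg_m\le1$, we obtain $\sum_mg_my_m\le2$.
\end{proof}

\begin{theorem}\label{thm:reservoir}
For every topology sequence and every $\lambda\le1$, Algorithm~\ref{alg:reservoir} is lossless and keeps $Q(t)\le2(4N^4)^h$. For every $\epsilon\in(0,1)$, each packet has probability at least $1-\epsilon$ of visiting no node more than
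\[
r=4hR\,\lceil\log(n/\epsilon)\rceil
\]
times. Consequently $\rho_r\ge(1-\epsilon)\lambda$.
\end{theorem}
\begin{proof}
The backlog is at most $W_h+S_h+1\le2W_h$. Fix a relay $u$. The remaining hops of a token in any reservoir are covered by its current segment, the later siblings of that segment, and the later siblings of its ancestors. These are at most $1+h(R-1)\le hR$ segments, and the token is in a reservoir of each one before making its hops. By Lemma~\ref{lem:two}, the expected number of future visits to $u$ is at most $2hR$, from every state and at every time.

By Markov's inequality, the token makes $4hR$ further visits to $u$ with probability at most $1/2$. Applying this again after every $4hR$ visits, it makes $4hRm$ visits with probability at most $2^{-m}$. Take $m=\lceil\log(n/\epsilon)\rceil$ and sum over the $n$ relays. A packet visits $s$ and $d$ at most once. The bound on $\rho_r$ follows because at most $2W_h$ packets are undelivered at any time.
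\end{proof}

With $h=\lceil\log(n+1)\rceil$ and $\epsilon=1/n$, we get $R=2$, backlog $n^{O(\log n)}$ and $r=O(\log^2n)$. By Theorem~\ref{thm:visits}, this value of $r$ cannot be replaced by $o(\log n/\log\log n)$. With constant $h$, the backlog is polynomial and $r=O(n^{1/h}\log n)$.

\section{Multiple Commodities}

The lower bounds hold for multicommodity networks, which include a single commodity as a special case. The two lossless algorithms extend as follows. Suppose that there are $Y$ commodities, each with at most $A$ arrivals per slot, and that links have integer capacities. Suppose also that the packets arriving in each slot can be assigned simple paths in $G_t$ that together respect the capacities. This is an integral form of the feasibility condition in \cite{awerbuchleighton}. The arrivals and topologies may otherwise be arbitrary, provided that they do not depend on the choices of the policy.

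Choose the paths by a fixed rule, and run one copy of the algorithm for each commodity and each index $a\le A$. A copy acts only in the slots in which its commodity has an $a$th arrival, and it uses the path assigned to that arrival. It sends at most one packet over each link of this path, so the capacities are respected. Hence the guarantees on visits in Theorems~\ref{thm:bins} and~\ref{thm:reservoir} continue to hold, and the backlog bounds are multiplied by $YA$.

\section{Conclusion}

Loops can be removed from a static flow at no cost, but an online policy in a changing network may depend on them. We showed that forbidding loops can raise the backlog from polynomial to $2^n$, up to polynomial factors, and that with polynomial backlog the worst-case loop-free throughput is $2^{-\widetilde\Theta(\sqrt n)}$. A limited number of revisits avoids the exponential cost. A guarantee of polynomial delay for a loop-free protocol must therefore rest on assumptions about mobility that go beyond connectivity.

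Several questions remain open. Our lower bounds do not cover links that fail independently, as in the simulations of \cite{rai}. We do not know whether polylogarithmically many visits suffice with polynomial backlog, or whether Theorem~\ref{thm:reservoir} can be matched using only information about neighboring nodes.

\appendix

\section{Proof of Theorem~\ref{thm:visits}}\label{app:visits}

The bound is trivial for $L=0$, so assume $L\ge1$.

\paragraph{Construction.}
A \emph{block} of depth $0$ is a single relay. A block of depth $m\ge1$ consists of $L$ pooled counters in series. A \emph{pooled counter} has one core relay at level $0$, and $4L$ blocks of depth $m-1$ at each level $1,\dots,L$.

A pooled counter also has an $L$-bit number, which increases by one modulo $2^L$ between any two slots. The \emph{level} of such a tick is the index of the bit that turns from $0$ to $1$. If there is no such bit, the counter overflows. When bit $i$ turns to $1$, a uniformly random block of level $i$ goes \emph{away}. It returns \emph{home} when the bit returns to $0$. All other blocks are at home.

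From left to right we place the home blocks by decreasing level, in a fixed order within each level, then the core, and then the away blocks by increasing level. A home block is laid out recursively. The relays of an away block are laid out in one fixed order. All pooled counters run independently and in stationarity, even when they lie inside an away block.

A block of depth $m$ has $n_m=L(4L^2n_{m-1}+1)\le5L^3n_{m-1}$ relays, so $n_r\le(5L^3)^r\le n$. The network consists of one block of depth $r$, followed by the remaining relays in fixed positions. Each pooled counter has its own core, so there are at most $n$ pooled counters and at most $n$ blocks of positive depth.

A block is \emph{live} if neither it nor any block containing it is away. A \emph{crossing} of a block is a part of a route that enters the block from the left, stays inside it, and leaves it to the right. A crossing is live if the block is live throughout. A crossing made while the block stays away visits all of its relays.

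\paragraph{Stages and trials.}
Fix a packet, a block $H$ of positive depth, and a slot $t_0$. If the packet enters $H$ from the left in slot $t_0$, we follow it for as long as it stays in $H$, the block $H$ stays live, and none of the $L$ counters of $H$ overflows. The \emph{stage} of one of these counters lasts from the first entry of the packet into it until its first exit on the right. The $L$ stages come one after another. During a stage the packet is free to retreat into earlier counters.

Consider one stage and the ticks of its counter. Let $\mu$ be the lowest level of this counter that the packet has reached so far in the stage. The \emph{opening} of the stage ends with the first tick of level greater than $\mu$. The following ticks are \emph{trials}:
\begin{enumerate}
\itemsep0em
\item each tick of level exactly $\mu$ during the opening;
\item the tick that ends the opening;
\item each later tick whose level exceeds that of the preceding trial.
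\end{enumerate}
The packet \emph{wins} a trial if it is inside the block that is sent away.

Two ticks of the same level are separated by a tick of higher level, so there is at most one trial of the first kind for each value of $\mu\ge1$. The other trials have increasing levels. Hence a stage has at most $2L$ trials. Whether a tick is a trial is known before its block is chosen, so each trial is won with conditional probability at most $1/(4L)$. Given the history before a stage, the stage therefore contains a win with probability at most $1/2$. Call $(H,t_0)$ \emph{lucky} if all $L$ stages contain a win. Then
\begin{equation}\label{eq:lucky}
\Pr\big((H,t_0)\text{ is lucky}\big)\le2^{-L}.
\end{equation}

\begin{lemma}\label{lem:twice}
If a stage is completed without a win, then during the stage the packet makes a live crossing of some block of the counter, and later crosses the same block while it is away.
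\end{lemma}
\begin{proof}
Call a block of the counter \emph{marked} once the packet has made a live crossing of it in this stage.

During the opening the packet is never carried away, because it is never at a level below $\mu$ and it wins no trial. If it reaches the core, then $\mu=0$ and the opening ends before its next hop. So throughout the opening it is in a home block, at the core, or to the left of the counter. In particular, the opening ends before the stage does.

We claim that, just before the tick that ends the opening, every home block $\beta$ of level $i>\mu$ is marked. Each level always has a home block, so the packet reaches the levels in decreasing order. Since it first reached level $i$, no tick has had level greater than $i$. Hence no block of level $i$ has returned home in this period, and $\beta$ has been at home throughout it. The packet was to the left of $\beta$ just before it reached level $i$, and to the right of $\beta$ when it reached level $\mu$. No tick in this period moved it from one side of $\beta$ to the other. So it made a live crossing of $\beta$, which proves the claim.

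From the end of the opening onward, let $j$ be the level of the latest trial, and let $\beta_j$ be the block that this trial sent away. We show that the following holds immediately after each such trial, unless the packet has already crossed a marked away block: the block $\beta_j$ and all home blocks above level $j$ are marked, and the packet is to the left of $\beta_j$.

For the tick that ends the opening, this follows from the claim and from the absence of a win. Until the next trial, bit $j$ equals $1$ and all ticks have level below $j$. These ticks only rearrange blocks to the left of $\beta_j$. Suppose that the packet does not cross $\beta_j$ before the next trial, and let that trial have level $j'>j$. The packet is then in a home block, in an away block of level at most $j$, at the core, or to the left of the counter. The trial brings home every away block below level $j'$, and sends away a marked block that does not contain the packet. So the statement holds for $j'$.

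The packet cannot leave the counter on the right without crossing the current $\beta_j$. It therefore crosses a marked away block at some point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:visits}]
Consider the $D$ slots that begin with the arrival of a packet. Each pooled counter overflows in this window with probability at most $D2^{-L}$. By \eqref{eq:lucky} and a union bound, with probability at least $1-2nD2^{-L}$ no counter overflows in the window and no pair $(H,t_0)$ with $t_0$ in the window is lucky. Assume that this is so.

We show by induction on $m$ that every live crossing of a block of depth $m$ within the window visits some relay of that block at least $m+1$ times. This is clear for $m=0$. For $m\ge1$, the crossing completes all $L$ stages, and one of them has no win. Take the block of depth $m-1$ given by Lemma~\ref{lem:twice}. Its live crossing visits one of its relays at least $m$ times, and its later crossing visits that relay again.

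A delivered packet makes a live crossing of the block of depth $r$. So Lemma~\ref{lem:little} applies with $\pi=2nD2^{-L}$. Taking $D=\lceil2^{L/2}\rceil$ gives $\rho_r\le(4n+\bar Q)2^{-L/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:walk}}\label{app:walk}

Transition matrices have rows indexed by $V\setminus\{d\}$ and columns indexed by $V$. For an interval $I$ of slots, define
\[
\mathcal H(I)=\min_q\ \sum_{t\in I}\ \sum_{e\in P_t}\ln\frac1{q(e)},
\]
where $q$ ranges over transition matrices and $e$ over the directed hops of $P_t$. The minimum is attained when each row of $q$ is proportional to the hop counts in $I$, with unused rows arbitrary. The uniform matrix shows that
\begin{equation}\label{eq:entropy}
0\le\mathcal H(I)\le|I|\,N\ln N .
\end{equation}
For a frame $F$ with cells $I_1,\dots,I_K$, let
\[
\Delta_F=\frac1{Kw}\Big(\mathcal H(F)-\sum_{i=1}^K\mathcal H(I_i)\Big)\ge0 .
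\]

A walk from $s$ to $d$ with hops $e_1,e_2,\dots$ is \emph{usable} from cell $a$ if there are cells $a\le i_1<i_2<\dots\le K$ with $c_{i_m}(e_m)\ge w/(8N^2)$ for all $m$. Erasing loops leaves a subsequence of the hops, so it preserves usability. The counts are integers, so the link of $e_m$ is present in at least $b$ slots of cell $i_m$. By induction on $m$, a batch forwarded along a usable path has crossed its $m$th link by the end of cell $i_m$. Thus the whole batch is delivered whenever the sampled walk is usable.

\begin{lemma}\label{lem:guess}
In a frame $F$, the sampled walk is usable from the sampled cell $a$ with probability at least $\frac16\exp(-6-2\Delta_F)$.
\end{lemma}
\begin{proof}
We first bound the prediction error of the matrices $q_a$. We then construct random walks that depend on the future and are likely to be usable, and compare them with the sampled walk.

\emph{Step 1: prediction error.} Let $\ell_i(q)=\sum_ec_i(e)\ln(1/q(e))\ge0$ for $0\le i\le K$. The matrix $q_{i+1}$ minimizes $\ell_0+\dots+\ell_i$. Induction on the number of terms therefore gives the ``be the leader'' inequality \cite{kalai}
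\[
\sum_{i=0}^K\ell_i(q_{i+1})\le\min_q\sum_{i=0}^K\ell_i(q).
\]
Evaluate the right side at $q(e)=(1-1/N)q^*(e)+1/N^2$, where $q^*$ attains $\mathcal H(F)$. Then $\ell_0(q)\le64N^2w\cdot N^2\cdot2\ln N\le Kw$. Each path has at most $N-1$ hops and $(N-1)\ln\frac N{N-1}\le1$, so $\sum_{i\ge1}\ell_i(q)\le\mathcal H(F)+Kw$. Hence
\begin{equation}\label{eq:regret}
\sum_{i=1}^K\big(\ell_i(q_{i+1})-\mathcal H(I_i)\big)\le Kw\,(\Delta_F+2).
\end{equation}

\emph{Step 2: auxiliary tokens.} Give each relay $w$ dummy tokens at the start of the frame. In each cell $i$, create $w$ real tokens at $s$. Every node $u\ne d$ then selects $\sum_vc_i(u,v)\le w$ of its tokens by a fixed rule. It assigns them uniformly at random to the hops out of $u$, with $c_i(u,v)$ tokens going to $v$, and all selected tokens move simultaneously. The paths enter and leave a relay equally often, so each relay again holds $w$ tokens. Given the past, a selected token takes hop $e$ with probability $\hat q_i(e)$, where $\hat q_i(u,\cdot)$ is proportional to $c_i(u,\cdot)$.

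For each token define
\[
X=\sum\ln\frac{\hat q_i(e)}{q_{i+1}(e)},
\]
where the sum is over its hops $e$, and $i$ is the cell in which the hop is made. The total of $X$ over all tokens is the left side of \eqref{eq:regret}. The conditional mean of each term is a relative entropy, so $\E X\ge0$ for every dummy token. A token chosen uniformly from the $Kw$ real tokens therefore has $\E X\le\Delta_F+2$. Each factor $q_{i+1}(e)/\hat q_i(e)$ has conditional mean at most one, so $\E\exp(-X)\le1$. The negative part of $X$ is at most $\exp(-X)$, and thus
\begin{equation}\label{eq:xplus}
\E X^+\le\Delta_F+3 .
\end{equation}

Call a real token \emph{good} if (i) it reaches $d$ within the frame, (ii) it is at a relay at the end of fewer than $8N$ cells, and (iii) each of its hops has $c_i(e)\ge w/(8N^2)$. The relays hold $nw$ tokens at the end of every cell. So at most a fraction $n/K\le1/8$ of the real tokens violate (i), and at most a fraction $n/(8N)\le1/8$ violate (ii). In each cell at most $N^2\cdot w/(8N^2)=w/8$ tokens make a hop that violates (iii). Hence the chosen token is good with probability at least $1/2$.

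A good token created in cell $a$ traces a walk that is usable from cell $a$. It makes at most $8N$ hops, all in cells $a\le i<a+8N$. Between $q_a$ and $q_{i+1}$, each cumulative count starts from at least $64N^2w$ and grows by at most $8Nw$, while the row totals do not decrease. So $q_{i+1}(e)\le(1+\frac1{8N})q_a(e)$, and for a good token
\begin{equation}\label{eq:stale}
\prod\frac{q_a(e)}{\hat q_i(e)}\ge\tfrac13\exp(-X).
\end{equation}

\emph{Step 3: change of measure.} Fix a token created in cell $a$, and a walk $\gamma$ from $s$ that ends on first reaching $d$. Start from the value one. At each hop $e$ of the token, multiply by $1/\hat q_i(e)$ if $e$ is the next hop of $\gamma$, and by zero otherwise. Each factor has conditional mean at most one, so
\[
\E\Big[\mathbf 1\{\text{the token traces }\gamma\}\prod\frac1{\hat q_i(e)}\Big]\le1 .
\]
Multiply by $\prod_{e\in\gamma}q_a(e)$, which is the probability that the algorithm samples $\gamma$ given $a$. Sum over all $\gamma$ that are usable from cell $a$, apply \eqref{eq:stale}, and average over the real tokens. The creation cell of a uniform real token is uniform, as is the cell drawn by the algorithm. We obtain
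\[
\Pr(\text{usable})\ge\tfrac13\,\E\big[\mathbf 1\{\text{good}\}\exp(-X^+)\big]
\ge\tfrac13\Pr(\text{good})\exp\Big(-\frac{\E X^+}{\Pr(\text{good})}\Big),
\]
where the last step is Jensen's inequality. The lemma follows from \eqref{eq:xplus} and $\Pr(\text{good})\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:walk}]
Every batch follows a simple path, and $Q(t)\le2b+1\le B$.

Consider the slots from $mK^L$ to $(m+1)K^L-1$, where $m\ge1$. The frames for the value $j$ are the cells for the value $j+1$. If we average $\Delta_F$ over the frames in this interval and then sum over $j=0,\dots,L-1$, the sum telescopes. By \eqref{eq:entropy} it is at most $N\ln N$. By Lemma~\ref{lem:guess} and Jensen's inequality, for a uniform $j$ and a uniform frame in the interval, the batch is delivered with probability at least $\frac16\exp(-6-2N\ln N/L)$.

A delivered batch contributes $b$ packets in $Kw\le K^L$ slots. Since $K^L\le BK^{k+1}$, for every $j$ we have
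\[
\frac b{Kw}\ge\min\Big\{\frac B{6K^L},\ \frac1{8N^2K}\Big\}\ge K^{-k-2}.
\]
Therefore
\[
\rho_1\ge\tfrac16\,K^{-k-2}\exp\Big(-6-\frac{2N\ln N}L\Big).
\]
If $\log B\ge\sqrt n$, then $L\ge\log B/\log K\ge(\sqrt n+\log B)/(2\log K)$. Otherwise $L\ge k\ge\sqrt n/2\ge(\sqrt n+\log B)/4$. In both cases $L\ge n/(4k\log K)$, so $N\ln N/L=O(k\log^2n)$. Since $k\ge1/2$ and $\log K=O(\log n)$, we conclude that $\rho_1\ge2^{-Ck\log^2n}$.
\end{proof}

\end{document}
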